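# Counting the Mirrors: Complete Lasso Dictionaries, Sharp Size Bounds, and Reflection Orders in Deep Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeger and Pilanci showed that training a deep narrow network with absolute value activation is a finite Lasso problem. They found the dictionary for three layers and left deeper dictionaries open. We give a complete dictionary in closed form, using geometric algebra, for every depth $L$ and input dimension $d$. For $N$ training points it has $O_{d,L}(N^{d+L-2})$ features, and we prove a matching lower bound for every equivalent Lasso problem. Under the Exponential Time Hypothesis, no training algorithm avoids an exponent linear in $L$, even when $d=1$. The order of the reflections in optimal networks can grow quadratically with depth, and from five layers on, reflections and midpoints do not generate all the necessary features. Finally, we extend the explicit dictionary to ReLU and to tree-shaped units, which include $3$-layer networks of every width. At every depth $L\ge4$, we exhibit an architecture that has no finite dictionary.

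## 1 Introduction

A convex reformulation of a neural network lists the features from which an optimal network is assembled. For two and three layers, such lists are known and have a geometric meaning. For deeper networks, only part of the list has been described. This paper addresses the following question:

> ***Which features does an optimal deep network need, and how many of them are there?***

**We show that the features at every depth are nested differences of volumes spanned by lifted training points, and that each additional layer raises the exponent of their number by exactly one.**

We use the setting of Zeger and Pilanci (2024). A *network* of depth $L\ge2$ has $k=L-1$ hidden layers and is a sum of *units* $g_i$:

$$f(\mathbf x)=\sum_{i=1}^m\alpha_i g_i(\mathbf x)+\xi,\qquad g_i(\mathbf x)=\sigma\Big(\cdots\sigma\big(\mathbf x\mathbf W^{(i,1)}+\mathbf b^{(i,1)}\big)\cdots\mathbf W^{(i,k)}+\mathbf b^{(i,k)}\Big).\tag{1}$$

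The input is $\mathbf x\in\mathbb R^{1\times d}$. Each unit has *widths* $(m_1',\dots,m_k')$ with $m_k'=1$. The activation is $\sigma(t)=a_+\max(t,0)+a_-\min(t,0)$, which covers ReLU, leaky ReLU and absolute value. The *deep narrow network* has $\sigma(t)=|t|$ and widths $(1,\dots,1)$.

Let $\mathbf X$ have rows $\mathbf x_1,\dots,\mathbf x_N$, let $\mathbf y\in\mathbb R^N$, and let $\beta>0$. The *training problem* is

$$\inf\ \frac12\|f(\mathbf X)-\mathbf y\|_2^2+\frac\beta L\sum_{i=1}^m\Big(|\alpha_i|^L+\sum_{l=1}^{k}\|\mathbf W^{(i,l)}\|_1^L\Big),\tag{2}$$

taken over all weights and biases. The norm $\|\cdot\|_1$ is entrywise, and we assume $m\ge N$. The *Lasso problem* with matrix $\mathbf A$ is

$$\min_{\mathbf z,\xi}\ \frac12\|\mathbf A\mathbf z+\xi\mathbf 1-\mathbf y\|_2^2+\beta\|\mathbf z\|_1.\tag{3}$$

A finite matrix $\mathbf A$ is a *dictionary* for $\mathbf X$ if (2) and (3) have the same value for every $\mathbf y$. Our lower bounds allow arbitrary columns. Our constructions have $\mathbf A_{n,j}=f_j(\mathbf x_n)$ for explicit *features* $f_j$.

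The *reflection* of $\mathbf a$ about $\mathbf b$ is $2\mathbf b-\mathbf a$. Training points are reflections of *order* $0$. If $\mathbf a$ has order $r$, then $2\mathbf x_n-\mathbf a$ and $2\mathbf a-\mathbf x_n$ have order $r+1$.

**Significance:** A dictionary may contain features that no optimal network uses. We therefore pair the construction with a certificate showing that a given feature is the *only* optimal network for some labels. The certificate identifies geometry that depth forces on the solution.

### 1.1 Related Work

Pilanci and Ergen (2020) convexified $2$-layer ReLU networks by enumerating activation patterns. Pilanci (2023) identified the resulting extreme points with wedge products and obtained Lasso dictionaries for two and three layers. Zeger et al. (2024) found reflection features for $1$-D data. They also used the bounded slopes of features to certify optimality, an idea that our certificate refines. The closest work is Zeger and Pilanci (2024), summarized in Section 3. Our upper bounds follow the extreme-point strategy of these papers, applied to the weights and all the biases at once.

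Ergen and Pilanci (2023) derive cone-constrained group-norm programs for path-regularized deep networks. We borrow their step of moving weight magnitudes into the first layer and enumerating signs. Nakhleh and Nowak (2025) minimize a concave penalty over activation polytopes of shallow networks. Unfolding a network into a tree appears in Neyshabur et al. (2015), and Nakhleh and Nowak (2026) prove a representer theorem for the path norm. The exponential growth of linear pieces under folding is due to Montúfar et al. (2014) and Telgarsky (2016).

Hardness of training in terms of dimension and width is studied by Froese et al. (2022) and Froese and Hertrich (2023). Goel et al. (2021), working with ReLU networks, ask for running time lower bounds that grow with depth. We prove such a bound for deep narrow networks.

### 1.2 Contributions

- A closed-form dictionary for deep narrow networks of every depth and input dimension (Theorem 4.1).
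- The exact exponent $d+L-2$ of the smallest dictionary, and a conditional lower bound for all algorithms (Theorems 4.2 and 4.3).
- Quadratic growth of the reflection order, and optimal networks that reflections and midpoints cannot describe (Theorem 4.4).
- Explicit dictionaries for tree units with any activation in (1), and for wide fully connected networks under the path norm (Theorem 4.5 and Corollary 4.6).
- A sharp depth threshold: every architecture (1) of depth $L$ has a dictionary for all data if and only if $L\le3$ (Theorems 4.5 and 4.7).

### 1.3 Notation

We write $[n]=\{1,\dots,n\}$, $e_i$ for canonical basis vectors, and $\mathbf 1$ for an all-ones row or column. Throughout, $k=L-1$ and $p=d+L-2$. For $\mathbf b\in\mathbb R^k$, set

$$Z_1(t)=t-b_1,\qquad Z_l(t)=|Z_{l-1}(t)|-b_l,\qquad h_{\mathbf b}(t)=|Z_k(t)|.$$

The $Z_l$ are the *pre-activations*. If $h_{\mathbf b}$ changes slope at $q$, then $q$ is a *breakpoint*, and $\{\mathbf x:\mathbf x\mathbf w=q\}$ is a *breakplane* of $h_{\mathbf b}(\mathbf x\mathbf w)$.

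Let $\mathcal S\subset\mathbb R^k$ consist of the $2^k-1$ vectors $(1,\pm1,\dots,\pm1,0,\dots,0)$. The *level* of $\mathbf s\in\mathcal S$ is its number of nonzero entries.

## 2 Background: Geometric Algebra

The *generalized cross product* of $\mathbf v_1,\dots,\mathbf v_{P-1}\in\mathbb R^P$ is the Hodge dual of their wedge product, $\times_i\mathbf v_i=\star(\mathbf v_1\wedge\cdots\wedge\mathbf v_{P-1})$. It is nonzero exactly when the $\mathbf v_i$ are independent, and it then spans their orthogonal complement. For every $\mathbf a\in\mathbb R^P$,

$$|\langle\mathbf a,\times_i\mathbf v_i\rangle|=|\det(\mathbf a,\mathbf v_1,\dots,\mathbf v_{P-1})|=\mathrm{Vol}(\mathbf a,\mathbf v_1,\dots,\mathbf v_{P-1}),\tag{4}$$

where $\mathrm{Vol}$ is the unsigned volume of a parallelotope. We take these products in the parameter space of a unit, rather than in the input space.

## 3 Prior work on deep narrow networks

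We abbreviate Zeger and Pilanci (2024) as ZP. A function $h_{\mathbf b}(\mathbf x\mathbf w)$ has *data feature biases* if each of its $k$ pre-activations vanishes at some training point.

**Theorem 3.1** (ZP, Theorem 4.1). *The $3$-layer deep narrow network has a dictionary of features*

$$\frac{\big|\,|(\mathbf x-\mathbf a)\mathbf w|-|(\mathbf x_n-\mathbf a)\mathbf w|\,\big|}{\|\mathbf w\|_1}.$$

*Here $\mathbf a$ is a training point or a midpoint of two. The vector $\mathbf w$ is a cross product of basis vectors and differences of training points, midpoints and reflections.*

**Theorem 3.2** (ZP, Theorem 4.4). *A deep narrow network of any depth has a finite dictionary, which includes a sub-library of features with data feature biases.*

For $L>3$, ZP do not list the dictionary or bound its size, and they pose its analysis as future work. Their Theorem 4.5 gives $2(L-3)$ as the maximal reflection order in the sub-library. Our proofs do not rely on these results.

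## 4 Main Results

All proofs are in the appendix.

### 4.1 Deep narrow networks

Define the *lifted data set*

$$\mathcal V=\{(\mathbf x_n,-\mathbf s):n\in[N],\ \mathbf s\in\mathcal S\}\cup\{e_1,\dots,e_{d+k}\}\subset\mathbb R^{d+k}.$$

For a $p$-element subset $j=\{\mathbf v_1,\dots,\mathbf v_p\}$ of $\mathcal V$, put $V_j(\mathbf a)=\mathrm{Vol}(\mathbf a,\mathbf v_1,\dots,\mathbf v_p)$. Write $\hat{\mathbf x}=(\mathbf x,-1,0,\dots,0)$.

**Theorem 4.1** (Complete dictionary). *For all $L\ge2$, $d\ge1$ and $\mathbf X$, the deep narrow network has the dictionary $\mathbf A_{n,j}=f_j(\mathbf x_n)$, where*

$$f_j(\mathbf x)=\frac{\Big|\cdots\big|\,|V_j(\hat{\mathbf x})-V_j(e_{d+2})|-V_j(e_{d+3})\big|\cdots-V_j(e_{d+k})\Big|}{V_j(e_1)+\dots+V_j(e_d)}\tag{5}$$

*and $j$ ranges over the $p$-element subsets of $\mathcal V$ with nonzero denominator. For $L=2$ the numerator is $V_j(\hat{\mathbf x})$. If $(\mathbf z^*,\xi^*)$ solves (3) and $\mathbf z^*$ has at most $m$ nonzero entries, then $\sum_jz_j^*f_j+\xi^*$ is an optimal network. Such a solution always exists.*

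**Interpretability:** Orthogonality to $(\mathbf x_n,-\mathbf s)$ means $\mathbf x_n\mathbf w=b_1\pm b_2\pm\dots\pm b_l$, so it places a candidate breakplane of layer $l$ on $\mathbf x_n$. Data feature biases impose such a condition in every layer. Formula (5) allows the conditions to be distributed among the layers in any way. For example, two conditions in the second layer produce the midpoints in Theorem 3.1.

**Complexity:** Let $F(N,d,L)$ be the number of columns in a smallest dictionary for the deep narrow network, maximized over $\mathbf X\in\mathbb R^{N\times d}$.

**Theorem 4.2** (Optimal size). *If $N\ge2^{L+3}dL$, then*

$$\big(2^{L/2}L^2\big)^{-(L-1)}\Big(\frac{2^LN}{64\,d}\Big)^{p}\ \le\ F(N,d,L)\ \le\ \Big(\frac{2^{L+1}N}{p}\Big)^{p}.$$

*The dictionary (5) satisfies the upper bound. In particular, $F=\Theta(N^{d+L-2})$ for fixed $d$ and $L$.*

The bounds also control the dependence on $d$ and $L$, since they give

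$$\frac{2^{L/2}}{64L^2}\cdot\frac Nd\le F^{1/p}\le2^{L+1}\cdot\frac Nd.$$

For $L=3$, Lemma 4.2 of ZP states a size of $O((Nd)^d)$, while its proof counts $2N^{d+1}(d+2)^{d-1}$ features. Theorem 4.2 shows that $d+1$ is the correct exponent.

An exponent growing with depth is also unavoidable for methods that do not use the Lasso.

**Theorem 4.3** (Hardness in the depth). *Deciding whether the zero function is an optimal deep narrow network is W[1]-hard with parameter $L$. This holds for $d=1$, integer data, integer $\beta$, and labels in $\{\pm1,\pm2\}$. Under the Exponential Time Hypothesis (ETH), the problem cannot be decided in time $C(L)\,S^{o(L)}$ for any computable function $C$, where $S$ is the input length.*

### 4.2 Multilevel symmetries

Below, an optimal network is *unique* if it is unique as a function on the whole input space.

**Theorem 4.4** (Reflection order). *The following hold for deep narrow networks.*

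*(a) In any dimension, each breakplane of a feature with data feature biases contains a reflection of order at most $L^2$.*

*(b) For every $L\ge4$, there is a $1$-D training problem whose unique optimal network is a feature with data feature biases. One of its breakpoints is not a reflection of any order below $\lfloor(L-2)^2/4\rfloor$.*

*(c) For every $L\ge5$, there is a training problem on consecutive integers whose unique optimal network has a breakpoint in $\mathbb Z+\frac13$.*

Thus the maximal reflection order in the sub-library is $\Theta(L^2)$. In particular, the value $2(L-3)$ in Theorem 4.5 of ZP is not an upper bound once $L\ge10$. Iterated reflections and midpoints of integers are dyadic rationals. By (c), no library whose breakpoints are generated by these operations is complete for $L\ge5$.

### 4.3 Wider networks

A *tree unit* is a unit with a prescribed connection pattern in which each neuron of layer $l<k$ feeds exactly one neuron of layer $l+1$. The neurons feeding $v$ are its *children*, the first-layer neurons are the *leaves*, and the last neuron is the *root*. Fully connected units with widths $(m_1',1,\dots,1)$ are trees. In particular, all units with $L\le3$ are trees.

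Give each non-root neuron $c$ a sign $\eta_c\in\{\pm1\}$. Let $\theta\in\mathbb R^P$ collect a vector $\mathbf u_v\in\mathbb R^d$ for each leaf and a scalar $b_v$ for each neuron. Define

$$\begin{aligned}Z_v&=\mathbf x\mathbf u_v-b_v,&\rho_v&=\|\mathbf u_v\|_1&&\text{for a leaf }v,\\ Z_v&=\sum_c\eta_c\,\sigma(Z_c)-b_v,&\rho_v&=\Big(\sum_c\rho_c^{1/l}\Big)^l&&\text{for }v\text{ in layer }l\ge2,\end{aligned}\tag{6}$$

where the sums run over the children of $v$. Put $h_{\eta,\theta}=\sigma(Z_{\rm root})$ and $\rho(\theta)=\rho_{\rm root}$.

If each $\sigma$ in (6) is replaced by one of its two linear branches, then $Z_v(\mathbf x_n)$ becomes a linear form in $\theta$. Let $\mathcal V_\eta$ consist of $e_1,\dots,e_P$ and the coefficient vectors of these forms, over all $v$, $n$ and choices of branches.

**Theorem 4.5** (Tree units). *For any activation in (1), any tree and any $\mathbf X$, a dictionary is given by the features*

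$$\frac{h_{\eta,\theta}(\mathbf x)}{\rho(\theta)},\qquad\theta=\pm\star(\mathbf v_1\wedge\cdots\wedge\mathbf v_{P-1}),\quad\mathbf v_i\in\mathcal V_\eta,\quad\rho(\theta)>0,\tag{7}$$

*over all $\eta$. For a fixed tree and fixed $d$, there are $O(N^{P-1})$ of them. An optimal network is reconstructed as in Theorem 4.1.*

The *path norm* of a network is the sum, over all paths from an input coordinate to the output, of the absolute product of the weights on the path.

**Corollary 4.6** (Standard networks). *Consider a fully connected network of depth $L$ with activation $\sigma$, free biases, and at least $N^{L-l}$ neurons in hidden layer $l$. Training it with squared loss plus $\beta$ times the path norm is equivalent to (3). The features are (7) for the complete $N$-ary tree, with $\rho(\theta)$ replaced by $\sum_v\|\mathbf u_v\|_1$.*

For the penalty in (2), the tree hypothesis cannot be removed.

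**Theorem 4.7** (No finite dictionary). *Let $\sigma(t)=|t|$, $d=2$ and $L\ge4$, and let the units have widths $(2,2,1,\dots,1)$. There is a rational data matrix $\mathbf X$ that has no dictionary.*

**Comparison to ReLU:** Theorem 4.5 and Corollary 4.6 include ReLU, but our lower bounds use the absolute value. For $1$-D data, the narrow ReLU dictionary stops growing after three layers (Zeger et al., 2024), so Theorem 4.2 does not carry over to ReLU.

## 5 A Worked Example

Take $L=5$, the data $1,2,\dots,42$, and

$$f(x)=\Big|\,\big|\,\big||x-\tfrac{64}3|-\tfrac{31}3\big|-\tfrac{16}3\big|-\tfrac83\Big|.$$

Its third pre-activation vanishes at $37$, and its fourth vanishes at $19$, $29$ and $3$. These conditions read

$$\begin{pmatrix}1&1&1&0\\1&-1&1&1\\1&1&-1&1\\1&-1&-1&-1\end{pmatrix}\mathbf b=\begin{pmatrix}37\\19\\29\\3\end{pmatrix}.\tag{8}$$

The determinant is $-12$, so $f$ is one of the features (5). By Lemma B.2, it is the unique optimal network for suitable labels. Its axis of symmetry is $64/3$, which cannot be reached from the data by reflecting and taking midpoints.

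## 6 Conclusion

Deep narrow networks have a closed-form dictionary at every depth, and its size has the optimal exponent $d+L-2$. The construction extends to tree units, while shared neurons can rule out any finite dictionary from depth four on.

Our lower bounds concern worst-case data, and all results use $l_1$-type penalties. For fixed $d$, the coefficient of $N^{d+L-2}$ lies between $2^{(1/2-o(1))L^2}$ and $2^{(1+o(1))L^2}$. Closing this gap remains open, as does a classification of the architectures that admit dictionaries.

# Appendix

## A Network architecture and convexity

Call a unit *normalized* if each of its layers has weight norm $1$. We first recall a standard rescaling, also used by ZP.

A unit with a zero weight layer is constant. Otherwise, positive homogeneity gives $\alpha g=z\tilde g$, where $\tilde g$ is normalized and $|z|=|\alpha|\prod_l\|\mathbf W^{(l)}\|_1$. By AM-GM, its penalty in (2) is at least $\beta|z|$. Equality is achieved by giving all $L$ layers norm $|z|^{1/L}$ and scaling the biases to match. Hence (2) is equivalent to

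$$\inf\ \frac12\Big\|\sum_{i=1}^mz_ig_i(\mathbf X)+\xi\mathbf 1-\mathbf y\Big\|_2^2+\beta\|\mathbf z\|_1\qquad\text{over }\mathbf z,\ \xi\text{ and normalized }g_i.\tag{9}$$

Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$. Let $K(\mathbf X)$ be the closed convex hull of the vectors $\pm\Pi g(\mathbf X)$, with $g$ normalized.

**Lemma A.1.**

*(i) Suppose the features $f_j$ are normalized units, and every normalized unit satisfies $g(\mathbf X)=\mathbf A\mathbf z+\xi\mathbf 1$ for some $\xi$ and some $\mathbf z$ with $\|\mathbf z\|_1\le1$. Then $\mathbf A$ is a dictionary, and the reconstruction in Theorem 4.1 holds.*

*(ii) For $\mathbf y\perp\mathbf 1$, the zero function is optimal if and only if $|\mathbf y^Tg(\mathbf X)|\le\beta$ for all normalized $g$.*

*(iii) Every dictionary satisfies $\operatorname{conv}\{\pm\Pi\mathbf A_j\}=K(\mathbf X)$.*

*Proof.* (i) Substituting the representations into (9) shows that its value is at least that of (3). The Lasso has a solution with at most $N$ nonzero coefficients (Tibshirani, 2013). Any solution with at most $m$ nonzero coefficients is feasible in (9) with the same objective.

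(ii) The objective in (9) is at least $\frac12\|\mathbf y\|_2^2+\sum_i\big(\beta|z_i|-z_i\mathbf y^Tg_i(\mathbf X)\big)$, which proves sufficiency. If some $g$ violates the inequality, a small multiple of $\pm g$ improves on zero.

(iii) By the same argument, (3) has value $\frac12\|\mathbf y\|_2^2$ at $\mathbf y\perp\mathbf 1$ exactly when $\max_j|\mathbf y^T\mathbf A_j|\le\beta$. Comparing with (ii) and scaling $\mathbf y$ shows that the two convex sets have the same support function. ∎

For a finite set of vectors in $\mathbb R^P$, remove the hyperplanes orthogonal to its nonzero elements. A *chamber* is the closure of a connected component of what remains.

**Lemma A.2.** *Suppose the set contains $e_1,\dots,e_P$. Each $\theta$ in a chamber is a sum of vectors $\theta_j$ in that chamber, each of which is a scalar multiple of a cross product of $P-1$ elements of the set.*

*Proof.* A chamber is a polyhedral cone inside an orthant. It is therefore pointed and generated by its extreme rays. Each extreme ray lies on $P-1$ independent defining hyperplanes. ∎

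## B Deep narrow networks

**Proof of Theorem 4.1.** Since $|-u+b|=|u-b|$, the normalized units are the functions $h_{\mathbf b}(\mathbf x\mathbf w)$ with $\|\mathbf w\|_1=1$.

Up to an additive constant, we may assume $b_2,\dots,b_k\ge0$. Indeed, if $b_l<0$ and $u\ge0$, then $|u-b_l|=|u|-b_l$. So for $l=2,\dots,k-1$ in turn, a negative $b_l$ can be removed by replacing $(b_l,b_{l+1})$ with $(0,b_{l+1}+b_l)$. A negative $b_k$ only adds a constant.

Write $\theta=(\mathbf w,\mathbf b)$. Choose a chamber $C$ of $\mathcal V$ that contains $\theta$ and lies in $\{b_2,\dots,b_k\ge0\}$. We claim that for each $n$ and $l$,

$$Z_l(\mathbf x_n\mathbf w)=\pm\langle(\mathbf x_n,-\mathbf s),\theta\rangle\quad\text{on }C,$$

with a fixed sign and a fixed $\mathbf s$ of level $l$. This holds for $l=1$. If it holds for $l$, then $Z_l(\mathbf x_n\mathbf w)$ does not change sign on $C$, which gives the claim for $l+1$.

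Thus $h_{\mathbf b}(\mathbf X\mathbf w)$ is linear in $\theta$ on $C$, and so is $\|\mathbf w\|_1$. With $\theta=\sum_j(\mathbf w_j,\mathbf b_j)$ from Lemma A.2, we obtain

$$h_{\mathbf b}(\mathbf X\mathbf w)=\sum_jh_{\mathbf b_j}(\mathbf X\mathbf w_j),\qquad\sum_j\|\mathbf w_j\|_1=1.$$

Terms with $\mathbf w_j=\mathbf 0$ are constant. For any other term, (4) shows that, up to one common positive factor,

$$|\mathbf x\mathbf w_j-b_{j,1}|=V_j(\hat{\mathbf x}),\qquad b_{j,l}=V_j(e_{d+l})\ \ (l\ge2),\qquad|w_{j,i}|=V_j(e_i).$$

That term therefore equals $\|\mathbf w_j\|_1f_j(\mathbf X)$. By (4) again, every function (5) is a normalized unit. Lemma A.1(i) completes the proof. ∎

Define the *gaps* $\gamma_l=b_l-\sum_{i>l}b_i$ for $2\le l\le k$. Call $\mathbf b$ *full* if all its gaps are positive.

**Lemma B.1.** *The function $h_{\mathbf b}$ has slopes $\pm1$, starting with $-1$. It has at most $2^k-1$ breakpoints, with equality exactly when $\mathbf b$ is full. In that case:*

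- *the breakpoints in increasing order are $\langle\mathbf s,\mathbf b\rangle$, for $\mathbf s\in\mathcal S$ in lexicographic order;*
- *consecutive breakpoints differ by one of the gaps;*
- *$Z_l$ vanishes at $\langle\mathbf s,\mathbf b\rangle$ if and only if $\mathbf s$ has level $l$.*

*Proof.* The case $k=1$ is immediate. For $k\ge2$, we have $h_{\mathbf b}(t)=h_{\mathbf b'}(|t-b_1|)$ with $\mathbf b'=(b_2,\dots,b_k)$. Its breakpoints are $b_1$ and the points $b_1\pm q$, where $q$ runs over the positive breakpoints of $h_{\mathbf b'}$.

By induction, there are at most $2^k-1$ of them. Equality requires that $\mathbf b'$ be full and that its smallest breakpoint, which is $\gamma_2$, be positive. The order and spacing follow from the same description. Finally, every zero of $Z_l$ has the form $\langle\mathbf s',\mathbf b\rangle$ with $\mathbf s'$ of level $l$. These values are distinct across $\mathcal S$, and some pre-activation vanishes at each breakpoint. ∎

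Suppose that some designated training points lie on lines $\{\mathbf a_j+t\mathbf 1:t\in\mathbb R\}$ in $\mathbb R^d$. A *cell* is a segment between consecutive designated points on one line. Slopes are taken with respect to $t$.

**Lemma B.2** (Certificate). *Let $g^*(\mathbf x)=h_{\mathbf b^*}(\mathbf x\mathbf w^*)$, where $\mathbf b^*$ is full, $\mathbf w^*\ge0$ and $\mathbf 1\mathbf w^*=1$. Assume the following.*

1. *On each line, each of the $2^k$ linear pieces of $g^*$ contains a cell.*
2. *Consider the equations $\mathbf x_n\mathbf w=\langle\mathbf s,\mathbf b\rangle$, with $\mathbf x_n$ designated, that hold at $(\mathbf w^*,\mathbf b^*)$. Together with $\mathbf 1\mathbf w=1$, they have no other solution.*

*Then there is $\lambda\perp\mathbf 1$ with $\lambda^Tg^*(\mathbf X)=1$ and $|\lambda^Tg(\mathbf X)|<1$ for every other normalized unit $g$. For $\mathbf y=g^*(\mathbf X)+\beta\lambda$, the unique optimal network is $g^*$.*

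*Proof.* Call a cell *clean* if $g^*$ is linear on it. Define $\lambda^Tg(\mathbf X)$ as the average, over clean cells, of the slope of $g^*$ times the difference quotient of $g$. Then $\lambda\perp\mathbf 1$ and $\lambda^Tg^*(\mathbf X)=1$.

Let $g=h_{\mathbf b}(\mathbf x\mathbf w)$ be normalized. Negating $(\mathbf w,b_1)$ if necessary, assume $\mathbf 1\mathbf w\ge0$. The slopes of $g$ are $\pm\mathbf 1\mathbf w$, so $|\lambda^Tg(\mathbf X)|\le1$. If equality holds, then $\mathbf 1\mathbf w=1$, and one of $\pm g$ has the same slope as $g^*$ throughout every clean cell.

In that case, fix a line and choose one cell in each piece of $g^*$. The slopes of $g$ alternate on these $2^k$ cells. By Lemma B.1, $\mathbf b$ is full, and $g$ has exactly one breakpoint between consecutive chosen cells.

If the $i$th breakpoint of $g^*$ is a designated point, the two cells adjacent to it can be among those chosen. That point is then also the $i$th breakpoint of $g$. So $(\mathbf w,\mathbf b)$ satisfies all the equations in assumption 2, and $g=g^*$.

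For the stated labels, the objective (9) at $f=\sum_iz_ig_i+\xi$ is a constant plus

$$\frac12\|f(\mathbf X)-g^*(\mathbf X)\|_2^2+\beta\sum_i\big(|z_i|-z_i\lambda^Tg_i(\mathbf X)\big).$$

This is nonnegative and vanishes for the single unit $g^*$. If it vanishes, then $g_i=g^*$ whenever $z_i\ne0$, and $f(\mathbf X)=g^*(\mathbf X)$. Since $g^*(\mathbf X)$ is not constant, $f=g^*$. ∎

**Proof of Theorem 4.2.** We have $|\mathcal V|\le(2^k-1)N+d+k\le2^kN$. The upper bound follows from $\binom{2^kN}{p}\le(e2^kN/p)^p$.

For the lower bound, Theorem 4.1 and Lemma A.1(iii) show that $K(\mathbf X)$ is the convex hull of finitely many vectors $\pm\Pi g(\mathbf X)$. Each function certified by Lemma B.2 therefore gives a vertex of $K(\mathbf X)$, and different functions give vertices that differ even up to sign. By Lemma A.1(iii), every dictionary needs a separate column for each. It remains to construct many certified functions for one data set.

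Let $M=\lfloor N/d\rfloor\ge k2^{k+4}$. Use the $d$ lines with $\mathbf a_0=\mathbf 0$ and $\mathbf a_j=Ne_j$ for $1\le j<d$. Parametrize the vectors with $\mathbf 1\mathbf w=1$ by $c_j=Nw_j$ for $1\le j<d$, and put $c_0=0$. For full $\mathbf b$, the breakpoints on line $j$ are at $t=\langle\mathbf s,\mathbf b\rangle-c_j$.

*Seeds.* A seed is an integer pair $(\mathbf b,\mathbf c)$ with

$$\frac M2\le b_1\le\frac{3M}4,\qquad3\le\gamma_l\le\frac M{k2^{l+1}}\quad(2\le l\le k),\qquad1\le c_j\le\frac M4\quad(1\le j<d).$$

Then $\mathbf w>0$ and $\sum_{l\ge2}b_l=\sum_{l\ge2}2^{l-2}\gamma_l\le M/8$. On each line, the breakpoints are integers in $[4,M-4]$ at mutual distance at least $3$. The number of seeds is at least

$$\Big(\frac M8\Big)^{d-1}\prod_{l=1}^k\frac M{k2^{l+2}}.$$

*Frames.* A frame is a set of $p$ pairs $(j,\mathbf s)$ with $\mathbf s$ of level $k$. It has $k$ linearly independent vectors $\mathbf s$ for line $0$, and one vector for each other line.

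Identify the level-$k$ vectors with $\mathbb F_2^{k-1}$. Affine independence over $\mathbb F_2$ implies linear independence of the corresponding real vectors. When $k$ affinely independent points are chosen in turn, each has at least $2^{k-2}$ options. So there are at least $(2^{k-2}/k)^k\,2^{(k-1)(d-1)}$ frames.

*Data.* On line $j$, designate points $t_{j,n}$ close to $n$, for $n\in[M]$. Choose all these numbers linearly independent over $\mathbb Q$. Place the remaining $N-dM$ points arbitrarily. For each seed and frame, solve

$$\langle\mathbf s,\mathbf b'\rangle-c_j'=t_{j,n},\qquad\text{where }n=\langle\mathbf s,\mathbf b\rangle-c_j,$$

over the pairs $(j,\mathbf s)$ in the frame, with $c_0'=0$. This system has an invertible integer matrix.

There are finitely many such systems. If the $t_{j,n}$ are close enough to the integers, then every solution has $\mathbf w'>0$ and full $\mathbf b'$, and all parameters, breakpoints and data points move by less than $1/4$. Both assumptions of Lemma B.2 then hold.

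A solution determines its seed by rounding. It also determines its frame. Otherwise, a breakpoint outside the frame would fall on a further designated point, making that point a rational combination of the frame's $p$ points. Distinct solutions give distinct functions, because the function determines $\mathbf w'$ through its gradient and $\mathbf b'$ through its breakpoints.

Multiplying the two counts gives

$$F\ge(2^{k-4}M)^p\,\big(2^{(k+1)/2}k^2\big)^{-k}.$$

The claim follows from $M\ge N/(2d)$ and $k=L-1$. ∎

**Proof of Theorem 4.3.** Deciding whether a graph on $\nu$ vertices has an $r$-clique is W[1]-hard (Downey and Fellows, 1995). Under ETH, it cannot be done in time $C(r)\nu^{o(r)}$ (Chen et al., 2006). Let the graph be $([\nu],E)$, with $E\ne\emptyset$ and $r\ge2$. Set $L=r+2$.

*Encoding.* We use a Sidon encoding in the style of Erdős and Turán (1941):

$$\kappa(u)=4(u+2\nu u^2)\le Q:=12\nu^3.$$

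The sum $\kappa(u)+\kappa(v)$ determines $u+v$, by dividing by $4$ and reducing modulo $2\nu$. It then determines $u^2+v^2$, and hence $\{u,v\}$.

Let $B=rQ+4$ and $\bar b_l=2^{k-l}B$. The $i$th vector $\mathbf s_i$ of $\mathcal S$ satisfies $\langle\mathbf s_i,\bar{\mathbf b}\rangle=iB$. For $I\subset\{2,\dots,k\}$, let $\mathbf s(I)$ be the level-$k$ vector whose positive entries are indexed by $I\cup\{1\}$. Define $T_i=iB+U_i$, where

$$U_i=\begin{cases}\{0\}&\text{if }\mathbf s_i=\mathbf s(\emptyset),\\ \{\kappa(u):u\in[\nu]\}&\text{if }\mathbf s_i=\mathbf s(I)\text{ with }|I|=1,\\ \{\kappa(u)+\kappa(v):uv\in E\}&\text{if }\mathbf s_i=\mathbf s(I)\text{ with }|I|=2,\\ [0,rQ]&\text{otherwise.}\end{cases}$$

Let $\phi(t)=\sum_i(-1)^{i+1}\max\{0,1-\operatorname{dist}(t,T_i)\}$. The summands have disjoint supports, in increasing order. Take the breakpoints of $\phi$ as data and its slope jumps as labels, and set $\beta=2(2^k-2)$. There are $O(2^L+L^2\nu^2)$ integer data points, each at most $2^LB$. The labels lie in $\{\pm1,\pm2\}$ and sum to zero.

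In one dimension, every normalized unit is some $h_{\mathbf b}$. If its breakpoints are $q_1<q_2<\cdots$, integrating by parts twice gives

$$\mathbf y^Th_{\mathbf b}(\mathbf X)=2\sum_i(-1)^{i+1}\phi(q_i).\tag{10}$$

*A clique gives a violating unit.* Suppose $u_2,\dots,u_k$ form a clique. Put $b_l=\bar b_l+\kappa(u_l)/2$ for $l\ge2$, and $b_1=\bar b_1+\sum_l\kappa(u_l)/2$. Then $\mathbf b$ is full and $q_i\in T_i$ for all $i$. So (10) equals $2(2^k-1)>\beta$.

*A violating unit gives a clique.* Suppose (10) exceeds $\beta$ in absolute value. Since $|\phi|\le1$, the sum has $2^k-1$ nonzero terms of the same sign. Thus $\mathbf b$ is full and the values $\phi(q_i)$ alternate in sign. This forces $\operatorname{dist}(q_i,T_i)<1$ for every $i$.

The breakpoint for $\mathbf s(\{l\})$ therefore selects a vertex $u_l$, and the breakpoint for $\mathbf s(\{l,l'\})$ selects an edge $uv$. The identity $\mathbf s(\{l,l'\})+\mathbf s(\emptyset)=\mathbf s(\{l\})+\mathbf s(\{l'\})$ yields

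$$|\kappa(u)+\kappa(v)-\kappa(u_l)-\kappa(u_{l'})|<4.$$

The left side is a multiple of $4$, so $\{u_l,u_{l'}\}=\{u,v\}$. Hence the $u_l$ form an $r$-clique.

By Lemma A.1(ii), zero is optimal exactly when there is no $r$-clique. The size bounds on the instance give both claims. ∎

## C Higher order reflections

**Proof of Theorem 4.4(a).** Data feature biases give equations $\mathbf x_{n_j}\mathbf w=\langle\mathbf s^{(j)},\mathbf b\rangle$, with $\mathbf s^{(j)}$ of level $j$. A breakplane has the form $\mathbf x\mathbf w=\langle\mathbf s,\mathbf b\rangle$, with $\mathbf s$ of some level $l$.

Solve the triangular system $\mathbf s=\sum_{j\le l}c_j\mathbf s^{(j)}$. The breakplane contains the point $\sum_jc_j\mathbf x_{n_j}$. The $c_j$ are integers satisfying $|c_j|\le1+\sum_{i>j}|c_i|$, so $\|\mathbf c\|_\infty\le2^{k-1}$. The first coordinate gives $\sum_jc_j=1$, and reduction modulo $2$ shows that only $c_l$ is odd.

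Call an integer vector *admissible* if it has sum $1$ and exactly one odd entry. On coefficient vectors, a reflection step is $\mathbf c\mapsto2e_n-\mathbf c$ or $\mathbf c\mapsto2\mathbf c-e_n$. Two steps of the first kind can add any vector $2(e_a-e_b)$.

Let $\mathbf c$ be admissible, with its odd entry at position $n$. The integer vector $(\mathbf c+e_n)/2$ has sum $1$, so it has an odd number $2q+1\le k$ of odd entries. Add $1$ to $q$ of them and subtract $1$ from another $q$. The result $\mathbf c'$ is admissible, and $\mathbf c$ is reached from $\mathbf c'$ in $2q+1\le k$ steps. Moreover,

$$\|\mathbf c'\|_\infty-3\le\tfrac12(\|\mathbf c\|_\infty-3).$$

After $k-1$ rounds, we have an admissible vector with entries at most $3$ in absolute value. It has the form $e_n+2\mathbf v$, where $\mathbf v$ is an integer vector with sum zero and $\|\mathbf v\|_1\le k+1$. It is reached from $e_n$ in $\|\mathbf v\|_1$ steps. The total number of steps is at most $k(k-1)+k+1\le L^2$. ∎

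**Proof of Theorem 4.4(b).** Choose a full $\mathbf b$ whose entries are linearly independent over $\mathbb Q$. Take the data points

$$x_1=b_1,\qquad x_l=b_1-\sum_{1<i<l}b_i+b_l\quad(2\le l\le k).$$

Add two points inside each linear piece of $h_{\mathbf b}$, keeping all data points independent over $\mathbb Q$. By Lemma B.1, $h_{\mathbf b}$ has data feature biases. By Lemma B.2, it is the unique optimal network for suitable labels.

Consider the breakpoint $\langle\mathbf s,\mathbf b\rangle=\sum_{l\le k}c_lx_l$, where $s_k=1$ and $s_{k+1-j}=(-1)^j$ for $2\le j<k$. Put $a_j=c_{k+1-j}$. Comparing coefficients of $\mathbf b$ gives $a_1=1$ and $a_j=(-1)^j+\sum_{i<j}a_i$. By induction, for $2\le j<k$,

$$a_j=\frac{2^j+2(-1)^j}3=\begin{cases}2+2^3+\dots+2^{j-2}&j\text{ odd},\\2^{j-1}-(2+2^3+\dots+2^{j-3})&j\text{ even}.\end{cases}$$

These expansions have $\lfloor j/2\rfloor$ terms and no two adjacent exponents. A signed binary expansion with no adjacent nonzero digits has the fewest terms among all signed binary expansions (Reitwiesner, 1960). Repeated exponents cannot shorten a sum, because they merge or cancel.

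A reflection of order $r$ is a sum of $r+1$ terms of the form $\pm2^ex_n$. Rational independence of the data therefore gives

$$r+1\ge1+\sum_{j=2}^{k-1}\lfloor j/2\rfloor=1+\lfloor(L-2)^2/4\rfloor.\qquad∎$$

**Proof of Theorem 4.4(c).** Choose $\mathbf b\in(\frac13,\frac13,\frac13,\frac23,0,\dots,0)+\mathbb Z^k$ with all gaps at least $2$. As data, take consecutive integers extending at least $2$ beyond both outermost breakpoints. Then every linear piece contains a cell.

Pad the four rows of the matrix in (8) with zeros. For $5\le l\le k$, add the level-$l$ vector $(1,-1,-1,-1,1,\dots,1,0,\dots,0)$. These $k$ vectors are independent, and each has an integer inner product with $\mathbf b$. So Lemma B.2 applies, and $b_1\in\mathbb Z+\frac13$ is a breakpoint of the unique optimal network. ∎

## D Wider networks

**Proof of Theorem 4.5.**

*Every normalized tree unit equals some $h_{\eta,\theta}$ with $\rho(\theta)\le1$.* Let $w_c$ be the outgoing weight of neuron $c$. Let $S_i(v)$ be the $l_1$ norm of the layer-$i$ weights in the subtree rooted at $v$. We show by induction that the pre-activation of a neuron $v$ in layer $l$ has the form (6), with $\rho_v\le\prod_{i\le l}S_i(v)$.

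This holds for leaves. For $l\ge2$, multiply the parameters representing each child $c$ by $|w_c|$, and let $\eta_c$ be the sign of $w_c$, chosen arbitrarily if $w_c=0$. Hölder's inequality with $l$ factors gives

$$\rho_v^{1/l}\le\sum_c\Big(|w_c|\prod_{i<l}S_i(c)\Big)^{1/l}\le\prod_{i\le l}S_i(v)^{1/l}.$$

*Every $h_{\eta,\theta}$ with $\rho(\theta)=1$ is a normalized tree unit.* We show by induction that a function $Z_v$ in layer $l$ can be realized with $S_i(v)=\rho_v^{1/l}$ for all $i\le l$.

A child with $\rho_c=0$ is constant and can be absorbed into the bias. For any other child, set $w_c=\eta_c\rho_c^{1/l}$ and realize $Z_c/\rho_c^{1/l}$. The value of $\rho$ for this function is $\rho_c^{(l-1)/l}$, so induction gives $S_i(c)=\rho_c^{1/l}$ for $i<l$. Summing over the children proves the claim.

*Decomposition.* Fix $\eta$ and a chamber $C$ of $\mathcal V_\eta$ containing $\theta$. By induction on the layer, each $Z_v(\mathbf x_n)$ agrees on $C$ with one of the defining linear forms and does not change sign there. So $h_{\eta,\theta}(\mathbf X)$ is linear in $\theta$ on $C$.

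Each $\|\mathbf u_v\|_1$ is also linear on $C$. The map $(t_c)\mapsto(\sum_ct_c^{1/l})^l$ is nondecreasing on the nonnegative orthant, and it is superadditive by the reverse Minkowski inequality. Hence $\rho$ is superadditive on $C$. Lemma A.2 now gives

$$h_{\eta,\theta}(\mathbf X)=\sum_jh_{\eta,\theta_j}(\mathbf X),\qquad\sum_j\rho(\theta_j)\le\rho(\theta)\le1.$$

A term with $\rho(\theta_j)=0$ is constant. Every other term is $\rho(\theta_j)$ times a feature (7), so Lemma A.1(i) applies. The size bound follows from $|\mathcal V_\eta|=O(N)$. ∎

**Proof of Corollary 4.6.** Let $\pi_v$ be the sum of absolute weight products over paths from the input to neuron $v$. Write $\rho'(\theta)=\sum_v\|\mathbf u_v\|_1$. We claim that the pre-activation of $v$ agrees on the data with the root pre-activation of an $N$-ary tree with $\rho'\le\pi_v$.

This holds in the first layer. For a later neuron, minimize $\sum_c|w_c|\pi_c$ over its incoming weights, keeping its $N$ pre-activation values fixed. This linear program has a solution with at most $N$ nonzero weights, and its value is at most $\pi_v$. Attach the corresponding trees, scaled by $|w_c|$ and signed by $w_c$, and pad with zero subtrees. This proves the claim.

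The network's output on the data is therefore a constant plus a signed sum of tree functions whose total $\rho'$ is at most the path norm. Since $\rho'$ is linear on chambers, the preceding decomposition shows that the training value is at least the Lasso value.

Conversely, take a Lasso solution with at most $N$ features and place their trees side by side. The resulting network uses at most $N^{L-l}$ neurons in layer $l$ and has path norm $\|\mathbf z^*\|_1$. ∎

**Proof of Theorem 4.7.** By Lemma A.1(iii), it suffices to find rational data for which $K(\mathbf X)$ is not a polytope. We construct data $\mathbf X_\delta$ and show that, as $\delta\to0$, a projection of a face develops a hyperbolic boundary. In this proof, $(x_1,x_2)$ denotes the coordinates of the input.

*Step 1: the data.* Let $\bar b_l=2^{k-l}$ and $q_{\mathbf s}=\langle\mathbf s,\bar{\mathbf b}\rangle$. The $q_{\mathbf s}$ are the integers $1,\dots,2^k-1$. For $t\in[1,\frac65]$, put

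$$A_t(x_2)=\max(x_2,\ t-5-x_2),\qquad B_t=(3/t-1)A_t.$$

We use five horizontal lines $x_2=j$. On the *ordinary* lines $j\in\{-1,0,2,3\}$, we have $A_t(j)=j$. On the line $j=-5$, we have $A_t(j)=t$.

Let $I_{\mathbf s,j}$ be the range of $s_2A_t(j)+s_3B_t(j)$ over $t\in[1,\frac65]$. It is an interval with rational endpoints, possibly a single point. Call $q_{\mathbf s}+\delta I_{\mathbf s,j}$ a *window*.

On each line, the data consist of the points $x_1=0$ and $x_1=2^k$, the endpoints of each window, and the two points at distance $\delta$ outside each window. For small $\delta$, the number of points does not depend on $\delta$. A *cell* is again a segment between consecutive points on a line.

The *slope vector* of a function lists its difference quotients on all cells. Let $K_\delta$ be the image of $K(\mathbf X_\delta)$ under this linear map. All its coordinates lie in $[-1,1]$.

*Step 2: a limiting polytope.* Suppose that $K_\delta$ is a polytope along a sequence of rational $\delta\to0$. By the Carathéodory and Tarski–Seidenberg theorems, the extreme points of the sets $K_\delta$ form a semialgebraic family. The finite members of a semialgebraic family have bounded cardinality (van den Dries, 1998, Chapter 3).

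We may therefore pass to a subsequence along which the number of vertices is constant and the vertices converge. Let $K_0$ be the convex hull of their limits. It contains the limit of every convergent sequence of points from the $K_\delta$. Each of its vertices is a limit of slope vectors of signed normalized units.

Let $\Phi$ be the set of points of $K_0$ whose coordinates on all non-window cells equal the corresponding slopes $\pm1$ of $h_{\bar{\mathbf b}}$. These prescribed slopes start with $-1$ and change sign at each window. Since $K_0$ lies in a cube with coordinates in $[-1,1]$, the set $\Phi$ is a face of $K_0$.

*Step 3: units approaching $\Phi$.* Take signed normalized units whose slope vectors converge to a point of $\Phi$. Their horizontal slopes are bounded by

$$\sum_{a,b}\big|W^{(1)}_{1a}W^{(2)}_{ab}W^{(3)}_b\big|\le1,$$

so this sum tends to $1$. Each layer has norm $1$. After relabeling neurons and passing to a subsequence, the three weights on one path therefore tend to $1$ in absolute value, and the other weights in these layers tend to $0$.

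Up to a factor $1+o(1)$, the unit is thus $H=|Y_k|$, where

$$Y_1=x_1-\phi_1,\qquad Y_l=|Y_{l-1}|-\phi_l.$$

Here $\phi_1$ is affine in $x_2$, the $\phi_l$ with $l\ge4$ are constants, and

$$\phi_2=\epsilon\psi+\text{const},\qquad\phi_3=\pm\big|\mu_1|Y_1|+\mu_2\psi+\mu_3\big|+\text{const}.\tag{11}$$

The function $\psi$ is the absolute value of an affine function. We have $\mu_1=o(1)$, and every $\phi_l$ has Lipschitz constant $o(1)$.

On the five segments, $H$ is uniformly within $o(1)$ of $h_{\mathbf b}(x_1)$, where $b_l=\phi_l(\mathbf 0)$. Each line has $2^k$ cells of length $1-o(1)$, on which the difference quotients of $h_{\mathbf b}$ approach alternating values $\pm1$. By Lemma B.1, the sign of the unit is eventually positive and $\mathbf b$ is full. The $i$th piece of $h_{\mathbf b}$ covers all but $o(1)$ of the $i$th long cell. Its breakpoints therefore converge to the $q_{\mathbf s}$, and $\mathbf b\to\bar{\mathbf b}$.

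Let $\mathbf s$ have level $l$. Within distance $1/4$ of $q_{\mathbf s}$ on line $j$, only $Y_l$ can vanish. It is strictly monotone there and has a unique zero $\tau_{\mathbf s,j}$. On this neighborhood, almost everywhere,

$$\partial H/\partial x_1=\pm\operatorname{sign}(x_1-\tau_{\mathbf s,j})+o(1),$$

with a sign that depends only on $\mathbf s$.

The two cells of length $\delta$ beside the window force $\tau_{\mathbf s,j}$ to lie within $o(\delta)$ of the window. Along a further subsequence,

$$(\tau_{\mathbf s,j}-q_{\mathbf s})/\delta\to D_{\mathbf s,j}\in I_{\mathbf s,j}.$$

If $I_{\mathbf s,j}=[a,a']$ with $a<a'$, the limiting slope across the window is $\pm(a+a'-2D_{\mathbf s,j})/(a'-a)$. So each $D_{\mathbf s,j}$ is a fixed affine function of the limit point in $\Phi$.

*Step 4: the hyperbola.* Let $\mathbf s'=(1,1,0,\dots,0)$ and $\mathbf s''=(1,1,1,0,\dots,0)$, and put

$$a_j=D_{\mathbf s',j},\qquad c_j=D_{\mathbf s'',j},\qquad t=a_{-5}\in[1,\tfrac65].$$

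The windows give $c_{-5}=3$. On ordinary lines, they give $a_j=j$ and $c_j\in j\cdot[\frac52,3]$. We show that $c_2=6/t$.

The level-$1$ windows give $\phi_1=\bar b_1+o(\delta)$ on all five lines. Moving from $\tau_{\mathbf s,j}$ to $q_{\mathbf s}$ changes each $\phi_l$ by $o(\delta)$. So on ordinary lines, the level-$2$ windows give

$$\phi_2(\bar b_1\pm\bar b_2,\,j)=\bar b_2+\delta j+o(\delta).\tag{12}$$

On line $j$, write $\phi_2=\pm|\omega(x_1-\bar b_1)+r_j|+\text{const}$, where only $r_j$ depends on $j$. Subtracting the two equations in (12) gives $\min(|\omega|\bar b_2,|r_j|)=o(\delta)$ on ordinary lines.

If $|\omega|/\delta$ stayed bounded away from zero along a subsequence, all four $r_j$ would be $o(\delta)$. This contradicts the dependence of (12) on $j$. Hence $\omega=o(\delta)$, and $\phi_2=\bar b_2+\delta a_j+o(\delta)$ uniformly on each of the five segments. The equation $Y_3=0$ at $\tau_{\mathbf s'',j}$ then gives

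$$\phi_3(q_{\mathbf s''},j)=\bar b_3+\delta(c_j-a_j)+o(\delta).$$

At the five points $(q_{\mathbf s''},j)$, the value of $|Y_1|$ is constant up to $o(\delta)$. Also $\epsilon\ne0$ by (12), so $\psi$ is an affine function of $\phi_2$. By (11), the five points

$$\big(a_j+o(1),\ c_j-a_j+o(1)\big)$$

lie on the graph of a function of the form $\pm|\text{affine}|+\text{const}$.

Their abscissas approach $-1<0<t<2<3$. The ordinate increases from the first point to the second, because $c_{-1}+1\le-\frac32<0$. It also increases from the fourth point to the fifth, because $c_2-2\le4<\frac92\le c_3-3$.

A V-shaped graph must therefore turn before the second point, and an inverted one must turn after the fourth. In both cases the middle three points are collinear. Their limits are $(0,0)$, $(t,3-t)$ and $(2,c_2-2)$, so $c_2=6/t$.

Thus the affine map $(a_{-5},c_2)$ sends every vertex of $\Phi$ to the arc

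$$\Gamma=\{(t,6/t):1\le t\le\tfrac65\}.$$

*Step 5: the whole arc is attained.* Fix $t$. Take $\phi_2=\bar b_2+\delta A_t$ and $\phi_3=\bar b_3+\delta B_t$, and let $\phi_l=\bar b_l$ for all other $l$.

We have $A_t=|x_2-\zeta|+\zeta$ with $\zeta=(t-5)/2$, so this function $H$ is a unit of the given architecture. Its second first-layer neuron computes $\sqrt\delta\,|x_2-\zeta|$. This neuron feeds $Y_2$ with weight $-\sqrt\delta$, and feeds the other second-layer neuron with weight $\delta^{1/4}$. The latter feeds $Y_3$ with weight $-(3/t-1)\delta^{1/4}$.

All layer norms tend to $1$. On line $j$, the breakpoints are $q_{\mathbf s}+\delta(s_2A_t(j)+s_3B_t(j))$, which lie in the windows. The normalized slope vectors therefore converge to a point of $\Phi$ with image $(t,6/t)$.

The image of $\Phi$ is thus the convex hull of finitely many points of $\Gamma$, and it contains all of $\Gamma$. This is impossible because $6/t$ is strictly convex. Hence $K(\mathbf X_\delta)$ is not a polytope for any sufficiently small rational $\delta>0$. ∎
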